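# The Bit Complexity of Granger Causality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two sensors observe jointly stationary Gaussian signals $x$ and $z$ and send finitely many bits to a centre, which must decide whether $x$ Granger causes $z$. The number of bits required is studied as a function of the partial Markov order $m$ and the strength $\varepsilon$ of the causality to be detected. Quantizing every sample costs more than $m$ bits. It is shown that, for well-conditioned spectra and with a shared random seed, order
$$\frac{\ln m}{\varepsilon}\cdot\frac{\Lambda^2}{\ln\Lambda},\qquad \Lambda=\ln\min\{m,\ \varepsilon^{-1}\ln m\},$$
bits per sensor suffice, although the dynamics and the feedback from $z$ to $x$ are unknown. The scheme uses linear filters, dithered binary quantizers and a record of length nearly linear in $m/\varepsilon$. Conversely, when $\varepsilon\le(\ln m)^{-4}$, each sensor must send this many bits up to a constant factor. This holds for arbitrary encoders and record lengths, even if the centre knows the other signal exactly. For larger $\varepsilon$, the upper and lower bounds agree within a factor of order $(\ln\ln m)^2$.

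## 1 Introduction

A signal $x$ Granger causes a signal $z$ if the past of $x$ improves the prediction of $z$ from its own past [2]. In environmental monitoring and industrial fault diagnosis, the two signals are often measured at different places. Neither sensor can decide the question alone, and communication is expensive. It is therefore important to know how many bits the decision requires.

Ahmadi, Nair and Weyer [1] studied Granger causality between Gaussian signals whose samples are quantized one at a time. Under a partial Markov assumption of order $m$, they characterized causality by the rank of a covariance matrix. They showed that the exact covariances of binary data determine this rank, and gave sufficient conditions for causality under other quantizers. They also observed that good quantizers for this task may differ greatly from minimum-distortion ones, and raised the question of dividing a bit budget between the sensors. Their criteria concern population covariances and do not bound the total number of bits.

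Hypothesis testing with compressed data goes back to Ahlswede and Csiszár [3]. The closest results on total bit counts concern independent samples. Hadar, Liu, Polyanskiy and Shayevitz [4] showed that order $1/\varepsilon$ bits are needed to estimate a scalar correlation with mean-square error $\varepsilon$. Sahasranand and Tyagi [5] showed that order $m/\varepsilon$ bits are necessary and sufficient to detect a squared correlation $\varepsilon$ between a scalar and an $m$-vector. For time series, Weiss, Kochman and Wornell [6] and Weiss [7] gave schemes for locating or detecting a single delayed copy of a signal.

In this paper the null hypothesis allows strong dependence, through an unknown feedback filter, and the alternative has $m$ further unknown coefficients. In view of [5], one might expect a cost of at least $m/\varepsilon$ bits. The true dependence on $m$ is exponentially smaller.

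Our contributions are as follows:

- We construct a test whose bit count is polylogarithmic in $m$ (Theorem 2.1(i)). The same bit count suffices for linear Granger causality between non-Gaussian signals (Corollary 3.1).
- We prove that each sensor must always send order $\varepsilon^{-1}\ln m$ bits (Theorem 2.1(ii)).
- For $\varepsilon\le(\ln m)^{-4}$, we prove a lower bound that matches our test up to a constant (Theorem 2.1(iii)). In particular, for $\varepsilon\le1/m$ the exact order is $(\ln m)^3/(\varepsilon\ln\ln m)$.

Section 2 formulates the problem and states the main theorem. Section 3 presents the test, and Sections 4 and 5 establish the lower bounds. Section 6 concludes. The lemmas are proved in the appendices.

**Notation:** The segment $(x_1,\dots,x_n)$ is written $x_1^n$, and $x^k$ is the whole past up to time $k$. The Euclidean, operator and Schatten-$s$ norms are $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_{(s)}$. A sequence $(f_l)$ is identified with the function $f(\omega)=\sum_lf_le^{-\mathrm il\omega}$, and its *lags* are the $l$ with $f_l\ne0$. The norms $\|f\|_2$ and $\|f\|_\infty$ refer to $d\omega/2\pi$. Total variation distance is $\mathrm{TV}$, and $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$, so that $\mathrm{TV}\le H$. We write $a\lesssim b$ if $a\le Kb$ for a constant $K$ depending only on the number $\kappa$ below, and $a\asymp b$ if also $b\lesssim a$.

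## 2 Granger causality under a bit constraint

Fix $\kappa\ge2$. Let $\mathcal G_m$ be the class of zero-mean, jointly stationary, scalar Gaussian signals $(x_k,z_k)_{k\in\mathbb Z}$ satisfying the following two assumptions.

**Assumption 2.1 (Partial Markov-$m$ [1]).** For some coefficients $\alpha_l,\beta_l$,
$$z_k=\sum_{l=1}^m\alpha_lz_{k-l}+\sum_{l=1}^m\beta_lx_{k-l}+e_k,\tag{1}$$
where $e_k$ is independent of $(x^{k-1},z^{k-1})$.

**Assumption 2.2.** The pair has a spectral density matrix with $\kappa^{-1}I\preceq S(\omega)\preceq\kappa I$. The normalization is such that unit white noise has density one.

The signal $x$ may depend on the infinite past of both signals. The strength of causality is Geweke's measure [8],
$$F=\ln\frac{\operatorname{Var}(z_k\mid z^{k-1})}{\operatorname{Var}(z_k\mid x^{k-1},z^{k-1})}.$$
It vanishes if and only if $x$ does not Granger cause $z$, and it equals twice the transfer entropy [9].

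**Definition 2.1.** An $(n,b_x,b_z)$-*scheme* consists of an encoder mapping $x_1^n$ to $b_x$ bits, an encoder mapping $z_1^n$ to $b_z$ bits, and a decision rule applied to the two messages. All three may use a common random seed, independent of the signals. An infinite budget means that the record is delivered exactly. The scheme is *reliable* if it decides between $F=0$ and $F\ge\varepsilon$ with error probability at most $1/3$, for every member of $\mathcal G_m$ satisfying one of these hypotheses.

Throughout, $m\ge16$, $0<\varepsilon\le1/8$, and
$$\Lambda:=\ln\min\{m,\ \varepsilon^{-1}\ln m\},\qquad B:=\frac{\ln m}{\varepsilon}\cdot\frac{\Lambda^2}{\ln\Lambda}.$$
Note that $e<\Lambda\le\ln m$.

**Theorem 2.1.**

i) There is a reliable scheme with $b_x=b_z\lesssim B$ and $n\lesssim Bm\ln m$.

ii) Every reliable scheme, with any $n$, satisfies $\min\{b_x,b_z\}\ge0.08\,\lfloor\log_2m\rfloor/\varepsilon$.

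iii) If $\varepsilon\le(\ln m)^{-4}$, every reliable scheme, with any $n$, satisfies $\min\{b_x,b_z\}\gtrsim B$. ∎

**Proof.** See Sections 3, 4 and 5, respectively.

**Remark 2.1.** A record of length $n\le m$ cannot distinguish two independent white noises from two white noises coupled only at lag $m$. Hence any reliable scheme that sends at least one bit per sample sends more than $m$ bits. In Theorem 2.1, by contrast, overestimating the order as $m^2$ costs only a constant factor in bits. Part (ii) shows that no finite budget serves all orders.

**Remark 2.2.** The high-resolution condition in [1, Section 5] is best met by quantizing $z$ exponentially more finely than $x$. The total bit requirement has no such asymmetry. In the range of part (iii), unlimited communication from either sensor saves the other at most a constant factor.

**Remark 2.3.** If $\varepsilon>(\ln m)^{-4}$, then $\Lambda\le5\ln\ln m$. Parts (i) and (ii) then differ by a factor $O((\ln\ln m)^2)$. We do not determine the exact order in this range.

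## 3 Inferring Granger causality from binary quantized subband signals

Without causality, the innovations of $z$ are independent of the past of $x$, whatever the feedback may be. This is the basis of residual cross-correlation tests [10]. We test this independence on a few random subbands, each of which responds to a wide range of lags at once.

### 3.1 The prefilter

Let $\Gamma$ be the covariance matrix of $(z_k,\dots,z_{k-m})$, and let
$$\mathcal A=\{(a_0,\dots,a_m):\ a_0=1,\ \textstyle\sup_\omega|a(\omega)|\le\kappa\}.$$
Let $a$ minimize $a^T\Gamma a$ over this compact convex set. Put $\nu_k=\sum_la_lz_{k-l}$ and $\gamma_l=E\,\nu_kx_{k-l}$. The constraint keeps the spectrum of $\nu$ bounded under both hypotheses. Until Subsection 3.4, we suppose that the $z$-sensor knows $a$.

**Lemma 3.1.** If $F=0$, then $\nu=e$. In general, $F\le\kappa^2\sum_{l=1}^m\gamma_l^2$.

**Proof.** See Appendix A.

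### 3.2 Random probes

Let $q=\lceil\Lambda\rceil$ and $G=\lceil\ln m/\ln q\rceil$. A *probe* of length $T$ has the following independent parameters, drawn from the seed:

- a block length $h$, uniform on $\{1,q,\dots,q^{G-1}\}$;
- a frequency $\omega$ and phases $\varphi,\varphi'$, uniform on $[0,2\pi)$;
- a starting time $k_0$, specified in Subsection 3.4.

For $j=1,\dots,T+q$, the sensors form
$$\xi_j=\frac1{\sqrt h}\sum_{t=1}^hx_{k_0+(j-1)h+t}\cos(\omega t+\varphi),\qquad \zeta_j=\frac1{\sqrt h}\sum_{t=1}^h\nu_{k_0+(j-1)h+t}\cos(\omega t+\varphi').$$
They send $s_j=\operatorname{sgn}(\xi_j+\eta_j)$ and $s'_j=\operatorname{sgn}(\zeta_j+\eta'_j)$. The dithers $\eta_j,\eta_j'$ are independent standard Gaussians, which the centre does not use. With $u_j=(s_{j-1},\dots,s_{j-q})^T$, the centre computes
$$U=\sum_{j=q+1}^{q+T}s'_ju_j,\qquad V=\sum_{j=q+1}^{q+T}u_ju_j^T,\qquad \Phi=U^T(TI+V)^{-1}U.$$
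For fixed parameters, let $g_l=E\,\zeta_j\xi_{j-l}$. The *energy* of the probe is $\mathcal E=\sum_{l=1}^qg_l^2$.

**Lemma 3.2.** Fix the parameters of a probe.

a) If $F=0$, then $P(\Phi>y)\le e^{-(y-q)/2}$.

b) There is $K_1=K_1(\kappa)$ such that $P(\Phi>y)\ge0.9$ whenever $y\ge q$ and $T\mathcal E\ge K_1y$.

**Proof.** See Appendix B.

**Lemma 3.3.** Let $\delta=\varepsilon/(16\kappa^2G)$ and $R=\min\{8mG,\ \kappa^6/\delta\}$. If $F\ge\varepsilon$, the energy of a random probe satisfies $E\mathcal E\ge\delta$ and $\mathcal E\le R\,E\mathcal E$.

**Proof.** See Appendix C.

### 3.3 Allocation of the bits

The energy may be small for most probes or large for a few. We cover all cases by the dyadic allocation known as Levin's work investment strategy (see [11]). Put
$$J=\lceil\log_2R\rceil,\qquad y=q+2\ln(100\cdot2^J).$$
At each level $r=0,\dots,J$, use $5\cdot2^r$ independently drawn probes of length $T_r=\lceil2^{1-r}K_1y/\delta\rceil$. Declare causality if some probe has $\Phi>y$. Different probes may use overlapping data.

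There are at most $10\cdot2^J$ probes. If $F=0$, Lemma 3.2(a) and a union bound give error probability at most $0.1$.

Suppose that $F\ge\varepsilon$, and let $Y=\mathcal E/E\mathcal E\in[0,2^J]$. Call a probe at level $r$ *good* if $Y\ge2^{r-1}$. A good probe has $T_r\mathcal E\ge K_1y$. Since
$$\sum_{r=0}^J2^rP(Y\ge2^{r-1})\ge E[Y;\,Y\ge\tfrac12]\ge\tfrac12,$$
the probability that no probe is good is at most $e^{-5/2}<0.1$. Goodness depends only on the probe parameters. Applying Lemma 3.2(b) to the first good probe bounds the error probability by $0.2$.

Finally, $J,y\lesssim\Lambda$, $2^J\lesssim1/\delta$ and $G\lesssim\ln m/\ln\Lambda$. Hence the number of bits sent by each sensor is
$$\sum_{r=0}^J5\cdot2^r(T_r+q)\lesssim\frac{(J+1)y}{\delta}+q2^J\lesssim B.$$

### 3.4 Estimation of the prefilter

Let $n$ be $K_2Bm\ln m$, rounded up to a multiple of four. Draw each $k_0$ uniformly from $\{n/4+1,\dots,3n/4\}$. A probe spans $O(Bm)$ samples, so it fits in the record when $K_2$ is large.

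Let $\hat\Gamma$ be the Toeplitz matrix of the sample autocovariances $n^{-1}\sum_{k=1}^{n-l}z_kz_{k+l}$, $0\le l\le m$. In place of $a$, the $z$-sensor uses the minimizer $\hat a$ of $a^T\hat\Gamma a$ over $\mathcal A$. This filter is not transmitted.

**Lemma 3.4.** If $K_2=K_2(\kappa)$ is large enough, replacing $a$ by $\hat a$ changes the probability of declaring causality by at most $0.1$.

**Proof.** See Appendix D.

The error probability is now at most $0.3$, which proves Theorem 2.1(i).

### 3.5 Non-Gaussian signals

**Corollary 3.1.** Let $(x,z)$ be zero-mean, stationary and ergodic, with the same covariances as a member of $\mathcal G_m$. Define $F$ through linear prediction. Then $O(B)$ bits per sensor decide between $F=0$ and $F\ge\varepsilon$ with error probability at most $0.3+o(1)$ as the record length tends to infinity.

**Proof.** Draw independent standard Gaussians $w_1,\dots,w_{n'}$ from the seed. For $1\le k\le n$, form $\tilde x_k=n'^{-1/2}\sum_tw_tx_{t+k}$ and $\tilde z_k=n'^{-1/2}\sum_tw_tz_{t+k}$. Given the signals, these $2n$ variables are jointly Gaussian. By the ergodic theorem, their covariance matrix converges almost surely, as $n'\to\infty$, to that of $(x_1^n,z_1^n)$, which is nonsingular. Their law therefore converges in total variation to that of the Gaussian pair. Apply the scheme above to $(\tilde x,\tilde z)$. ∎

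A similar reduction for independent binary samples appears in [4].

## 4 A lower bound for every strength of causality

We prove Theorem 2.1(ii) by adapting the classical argument for one-way comparison of two integers [12]. We use the Gaussian strong data processing inequality [13, 4]. It states that if $(X_j,Y_j)$ are independent pairs of standard Gaussians with correlation $\rho$, and $M$ is a function of $X$, then $I(M;Y)\le\rho^2I(M;X)$.

Let $\rho^2=1-e^{-\varepsilon}\le\varepsilon$, and let $x,w$ be independent unit white Gaussian noises. For $|d|\le m$, put
$$z_k=\rho x_{k-d}+\sqrt{1-\rho^2}\,w_k.$$
The spectral eigenvalues are $1\pm\rho$, and the pair belongs to $\mathcal G_m$. We have $F=\varepsilon$ if $d\ge1$, and $F=0$ if $d\le0$.

Draw $d$ uniformly from $\{0,\dots,2^\ell-1\}$, where $\ell=\lfloor\log_2m\rfloor$. Let $M$ be the message of the $x$-sensor and $Z=z_1^{n+m}$. All informations below are in bits and conditional on the seed. Each of $M$ and $Z$ is separately independent of $d$, so
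$$I(d;M,Z)=I(d;M\mid Z)\le I(M;d,Z)=I(M;Z\mid d)\le\rho^2b_x.\tag{2}$$

For $0\le t\le m$, the shifted pair $(x_k,z_{k+t})$ has delay $d-t$ and produces the same message $M$. An observer of $(M,Z)$ can run the other encoder and the decision rule on this pair. It thereby learns whether $d>t$, with error probability at most $1/3$.

Given the leading binary digits of $d$, the next digit is determined by one such comparison. The chain rule and Fano's inequality give
$$I(d;M,Z)\ge\ell\,\big(1-h_2(1/3)\big)\ge0.08\,\ell,$$
where $h_2$ is the binary entropy. With (2), this bounds $b_x$. The bound on $b_z$ follows by shifting $x$ instead. ∎

**Remark 4.1.** In this family the signals are known to be dependent, with a known correlation. The factor $\log m$ is entirely the cost of finding the direction.

## 5 A matching lower bound for weak causality

We now prove Theorem 2.1(iii). For bounded $m$ it follows from part (ii), so let $m\to\infty$. All $o(\cdot)$ terms are uniform in $\varepsilon\le(\ln m)^{-4}$ and in the parameter $p$ below. Note that $\Lambda\to\infty$.

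### 5.1 Reduction to an experiment with bounded input energy

When the coupling is weak, a $b$-bit message is no more useful than one experiment on the coupling filter with input energy of order $b$.

**Lemma 5.1.** Let $X\sim\mathcal N(0,I_n)$, let $M$ be a function of $X$ with at most $2^b$ values, and let $0<\tau\le1/2$. There is a random vector $v\in\mathbb R^n$, jointly distributed with $M$, such that $E|v|^2\le3b$ and, for every $n\times n$ matrix $\Theta$ with $\|\Theta\|^2\le\tau$,
$$\mathrm{TV}\Big(\big(M,\ \Theta X+(I-\Theta\Theta^T)^{1/2}\eta\big),\ \big(M,\ \Theta v+\eta\big)\Big)\le2\tau\sqrt b.$$
Here $\eta$ is an independent standard Gaussian vector.

**Proof.** See Appendix E.

### 5.2 Two priors on the cross-spectrum

Let $N=\lfloor e^{\Lambda/20}\rfloor$, $m_0=\lfloor\sqrt m\rfloor$ and $m_1=\lfloor m/6\rfloor$. Define
$$f_l=\frac{(1-l/m_1)_+-(1-l/m_0)_+}{l}\quad(l\ge1),\qquad L=\sum_lf_l.$$
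Then $0\le f_l\le1/m_0$, and $L=\sum_{m_0<l\le m_1}1/l\asymp\ln m$. Let $\mathcal P$ be the set of powers of two in $[N^{-1/2},N^{-1/4}]$, so that $|\mathcal P|\asymp\Lambda$.

Divide $(0,\pi]$ into the bands $I_j=((j-1)\pi/N,\,j\pi/N]$. For $p\in\mathcal P$, put $\sigma^2=16\varepsilon/(pL)$ and
$$\theta(\omega)=\sigma|\sin N\omega|\sum_{l=1}^{m_1}\sqrt{f_l}\,g_{jl}\,e^{-\mathrm i\chi_jl\omega},\qquad\omega\in I_j.\tag{3}$$
The $g_{jl}$ are independent standard circular complex Gaussians. Set $\theta(-\omega)=\overline{\theta(\omega)}$, so that $\theta$ has real coefficients.

Under the *null prior*, every $\chi_j$ equals $-1$. Under the *alternative prior*, each $\chi_j$ independently equals $+1$ with probability $p$, and $-1$ otherwise. Thus every band is coupled at all time scales between $m_0$ and $m_1$, and the alternative reverses the direction in a few bands.

**Lemma 5.2.** Let $\tau=200\,\varepsilon\sqrt N\ln m$. Then $\tau^2B=o(1)$. Under either prior, with probability $1-o(1)$, the draw determines a member of $\mathcal G_m$ with the following properties.

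a) Each of $x$ and $z$ is unit white noise.

b) The cross-spectrum $C$, with coefficients $C_l=E\,z_kx_{k-l}$, satisfies $\|C\|_\infty^2\le\tau$ and $\|C-\theta\|_\infty=o(B^{-1/2})$.

c) $F=0$ under the null prior, and $F\ge\varepsilon$ under the alternative prior.

**Proof.** See Appendix F.

For a finitely supported real sequence $v$, let $P_{p,v}$ and $Q_{p,v}$ be the laws of $\theta*v+\eta$ under the null and alternative priors. Here $\eta$ is unit white Gaussian noise on $\mathbb Z$.

**Lemma 5.3.** For every $v$,
$$\sum_{p\in\mathcal P}H^2(P_{p,v},Q_{p,v})\lesssim\frac{\varepsilon\,|v|^2\ln\Lambda}{\Lambda\ln m}.$$

**Proof.** See Appendix G.

### 5.3 Proof of Theorem 2.1(iii)

Consider a reliable scheme. We may assume that $b_x\le B$. Generate the signals by Lemma 5.2, using independent white noises on its exceptional event. For each $p$, the probability of declaring causality is larger under the alternative prior than under the null prior by at least $1/3-o(1)$. Fix a value of the seed for which this holds on average over $p\in\mathcal P$.

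Given $C$, we can write $z_1^n=\Theta x_1^n+(I-\Theta\Theta^T)^{1/2}\eta$, where $\Theta=(C_{k-l})_{k,l\le n}$ and $\|\Theta\|^2\le\tau$. Apply Lemma 5.1 to the message $M$ of the $x$-sensor. The resulting pair $(M,v)$ depends neither on $p$ nor on the draw from the prior.

We make three changes to the observation $(M,z_1^n)$.

1. Replace $z_1^n$ by $\Theta v+\eta$. This costs $2\tau\sqrt{b_x}=o(1)$ in total variation.
2. Reveal $v$ and the whole sequence $C*v+\eta$, of which $\Theta v+\eta$ is a segment. This can only help the centre.
3. Replace $C$ by $\theta$. Outside the exceptional event, this costs at most $\frac12\|C-\theta\|_\infty E|v|=o(1)$.

Given $v$, the message $M$ carries no further information. Hence, for large $m$,
$$\frac1{|\mathcal P|}\sum_{p\in\mathcal P}E\,\mathrm{TV}(P_{p,v},Q_{p,v})\ge\frac14.$$
By Jensen's inequality and Lemma 5.3,
$$\Lambda\lesssim\sum_{p\in\mathcal P}E\,H^2(P_{p,v},Q_{p,v})\lesssim\frac{\varepsilon\,b_x\ln\Lambda}{\Lambda\ln m}.$$
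This is $b_x\gtrsim B$.

For $b_z$, exchange the two signals in the reduction. This replaces $\Theta$ by $\Theta^T$ and $\theta$ by its time reversal. Reversing $v$ and the observed sequence gives the same experiment as before. ∎

**Remark 5.1.** The two factors $\Lambda$ have the same origins in the upper and lower bounds. One arises because the fraction of frequencies carrying the causality is unknown. The other arises because these frequencies must stand out among many others.

## 6 Conclusions

We determined, up to a constant, the number of bits needed to detect Granger causality of strength $\varepsilon\le(\ln m)^{-4}$, and we determined it within a factor $O((\ln\ln m)^2)$ for larger $\varepsilon$. The requirement is polylogarithmic in the order and is the same for both sensors. Binary quantizers attain it when they are applied to random subbands.

The exact order for constant $\varepsilon$ remains open, as does the optimal trade-off between bits and record length. Our scheme uses a shared seed, and our lower bounds assume that the sensors receive no messages. It would be useful to know what changes when either condition is removed, and how the answer depends on $\kappa$.

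## Appendix A. Proof of Lemma 3.1

By Assumption 2.2, a linear combination of samples with coefficient vector $c$ has variance between $|c|^2/\kappa$ and $\kappa|c|^2$. In particular, the white noise $e$ has variance $\sigma_e^2\ge1/\kappa$, and $\sigma_e^2\le\operatorname{Var}z_k\le\kappa$.

Let $a^\circ=(1,-\alpha_1,\dots,-\alpha_m)$. Computing the spectrum of $e$ from (1) gives $\sigma_e^2\ge|a^\circ(\omega)|^2/\kappa$. Hence $a^\circ\in\mathcal A$.

The variable $\nu_k-e_k$ is a combination of past samples whose $x$-coefficients are $\beta$. Therefore
$$\Delta:=\operatorname{Var}\nu_k-\sigma_e^2=\operatorname{Var}(\nu_k-e_k)\ge|\beta|^2/\kappa.$$

If $F=0$, then $\sum_l\beta_lx_{k-l}$ lies in the closed span of $z^{k-1}$. Its squared distance from this span is at least $|\beta|^2/\kappa$, so $\beta=0$. Then $a^\circ$ attains the variance $\sigma_e^2$, so $\Delta=0$ and $\nu=e$.

In general, optimality over the convex set $\mathcal A$ gives $a^T\Gamma(a^\circ-a)\ge0$. With $\gamma=(\gamma_1,\dots,\gamma_m)$, this reads
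$$\operatorname{Var}\nu_k\le E\,\nu_k\Big(e_k+\sum_l\beta_lx_{k-l}\Big)=\sigma_e^2+\beta^T\gamma.$$
Thus $\Delta\le\sqrt{\kappa\Delta}\,|\gamma|$, that is, $\Delta\le\kappa|\gamma|^2$. Finally, $F\le\ln(1+\Delta/\sigma_e^2)\le\kappa^2|\gamma|^2$. ∎

## Appendix B. Proof of Lemma 3.2

*Part (a).* We use the method of mixtures [14]. Since $\nu=e$, the sign $s'_j$ is symmetric and independent of all signals and dithers preceding block $j$. These determine $u_j$. From $\cosh t\le e^{t^2/2}$ we obtain
$$E\exp\big(\lambda^TU-\tfrac12\lambda^TV\lambda\big)\le1\qquad(\lambda\in\mathbb R^q).$$
Averaging over $\lambda\sim\mathcal N(0,I/T)$ gives $E[\det(I+V/T)^{-1/2}e^{\Phi/2}]\le1$. Since $\operatorname{tr}V=qT$, the determinant is at most $e^q$. Markov's inequality proves the claim.

*Part (b).* The blocks are disjoint and $\|a\|_\infty\le\kappa$. Hence the joint covariance matrix of all the $\xi_j$ and $\zeta_j$ has norm at most $\kappa^3$. The arcsine law [15], also used in [1], gives
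$$E\,s'_js_{j-l}=\frac2\pi\arcsin\frac{g_l}{\sqrt{(1+\operatorname{Var}\xi_j)(1+\operatorname{Var}\zeta_j)}}.$$
Therefore $|EU|\gtrsim T\sqrt{\mathcal E}$.

Given the signals, the signs are independent with means $\psi(\xi_j)$ and $\psi(\zeta_j)$. Here $\psi(t)=E\operatorname{sgn}(t+\eta_1)$ is bounded by one and is 1-Lipschitz. The Gaussian Poincaré inequality states that $\operatorname{Var}f(Y)\le\|\operatorname{Cov}Y\|\,E|\nabla f(Y)|^2$. Together with the law of total variance, it yields
$$\operatorname{Var}U_l\le T+2\kappa^3T,\qquad E(w^Tu_j)^2\le1+\kappa^3$$
for each $l$ and each fixed unit vector $w$.

Take $w=EU/|EU|$. By Markov's inequality, with probability at least $0.9$ we have both $|U-EU|^2\lesssim qT$ and $w^TVw\lesssim T$. Since $T\mathcal E\ge K_1q$, on this event the Cauchy–Schwarz inequality gives, for large $K_1$,
$$\Phi\ge\frac{(w^TU)^2}{T+w^TVw}\gtrsim T\mathcal E\ge K_1y.$$
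The implied constant does not depend on $K_1$, so $\Phi>y$ when $K_1$ is large enough. ∎

## Appendix C. Proof of Lemma 3.3

For fixed $h$,
$$g_l=\frac1h\sum_{t,t'=1}^h\gamma_{lh+t'-t}\cos(\omega t+\varphi)\cos(\omega t'+\varphi').$$
This is a trigonometric polynomial in $(\omega,\varphi,\varphi')$ with at most $8h\le8m$ monomials. For $|d|<h$, the monomials $e^{\pm\mathrm i(\omega d+\varphi'-\varphi)}$ have coefficient $\frac14(1-|d|/h)\gamma_{lh+d}$. By Parseval's identity,
$$E(g_l^2\mid h)\ge\frac18\sum_{|d|<h}(1-|d|/h)^2\gamma_{lh+d}^2.$$
On summing over $l=1,\dots,q$, each lag in $[h,qh]$ receives a weight of the form $\frac18(t^2+(1-t)^2)\ge\frac1{16}$. The $G$ intervals $[h,qh]$ cover $[1,m]$. Lemma 3.1 now gives
$$E\mathcal E\ge\frac1{16G}\sum_{l=1}^m\gamma_l^2\ge\delta.$$

The Cauchy–Schwarz inequality over the monomials gives $\mathcal E\le8m\,E(\mathcal E\mid h)\le8mG\,E\mathcal E$. Also, $(g_l)$ is part of a column of the covariance matrix in Appendix B. Hence $\mathcal E\le\kappa^6\le(\kappa^6/\delta)E\mathcal E$. ∎

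## Appendix D. Proof of Lemma 3.4

We first show that, with probability at least $0.95$,
$$\|\hat\Gamma-\Gamma\|^2\lesssim\frac{m\ln m}{n}.\tag{4}$$

The bias is $E\hat\Gamma-\Gamma=\frac mn(\Omega\circ\Gamma-\Gamma)$, where $\circ$ is the entrywise product and $\Omega_{kl}=1-|k-l|/m$. The matrix $\Omega$ is positive semidefinite with unit diagonal. Thus $0\preceq\Omega\circ\Gamma\preceq\kappa I$, and the bias has norm at most $\kappa m/n$.

The norm of the Toeplitz matrix $\hat\Gamma-E\hat\Gamma$ is at most the supremum of the modulus of its symbol. The symbol has degree $m$. By Bernstein's inequality, its supremum is at most twice its maximum over $8m$ equally spaced points.

At a point $\omega$, the symbol is a centred quadratic form in $z_1^n$ with matrix
$$A=n^{-1}\big(\cos((k-l)\omega)\,1_{|k-l|\le m}\big)_{k,l\le n}.$$
Both $\|A\|_{(2)}^2$ and $\|A\|$ are at most $3m/n$. By the Hanson–Wright inequality [16], the form has modulus $\lesssim\|A\|_{(2)}\sqrt t+\|A\|t$ with probability at least $1-2e^{-t}$. Taking $t\asymp\ln m$ and a union bound proves (4).

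Let $d=\hat a-a$. Optimality gives $d^T\Gamma a\ge0$ and $d^T\hat\Gamma\hat a\le0$. Since $|\hat a|\le\kappa$,
$$|d|^2/\kappa\le d^T\Gamma d\le d^T(\Gamma-\hat\Gamma)\hat a\le\kappa|d|\,\|\hat\Gamma-\Gamma\|.$$
On the event (4), it follows that $d^T\hat\Gamma d\lesssim m\ln m/n\le1/(K_2B)$.

Fix the signals, and let $\hat\zeta_j$ be computed with $\hat a$. Averaging over $\varphi'$, $\omega$ and then $k_0$ gives
$$E(\hat\zeta_j-\zeta_j)^2\le\frac1n\sum_{k=m+1}^n(d*z)_k^2\le d^T\hat\Gamma d.$$
Given also the probe parameters, the vectors $\zeta+\eta'$ and $\hat\zeta+\eta'$, taken over all probes, are Gaussian with identity covariance. Their total variation distance is at most $|\hat\zeta-\zeta|/2$. They have $O(B)$ coordinates, so the probability of either decision changes by at most $0.05+O(K_2^{-1/2})$. ∎

## Appendix E. Proof of Lemma 5.1

We use the Föllmer drift [17, 18]. Approximating a measure by Gaussian shifts over a period in which this drift is nearly constant is an idea of Eldan [19].

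Let $W$ be a standard Brownian motion in $\mathbb R^n$ with $W_1=X$. Let $\mathcal F_t$ be generated by $M$ and the path up to time $t$. For $t<1$, put
$$v_t=\frac{E(W_1-W_t\mid\mathcal F_t)}{1-t}.$$
Given $M$, this is the Föllmer drift of the conditional law of $X$. Its standard properties [17, 18] are that $W_t-\int_0^tv_r\,dr$ is an $\mathcal F_t$-Brownian motion, that $v_t$ is a martingale, and that
$$\frac12\int_0^1E|v_t|^2dt=-\sum_iP(M=i)\ln P(M=i)\le b\ln2.$$

The function $\phi(t)=E|v_t|^2$ is therefore nondecreasing, and $\phi(1/2)\le4b\ln2\le3b$. The interval $[0,1/2]$ contains at least $1/(4\tau)$ nonoverlapping intervals of length $\tau$. One of them, $[t_0,t_0+\tau]$, satisfies $\phi(t_0+\tau)-\phi(t_0)\le12\tau b$.

Set $v=v_{t_0}$ and $Y=(W_{t_0+\tau}-W_{t_0})/\sqrt\tau$. By Girsanov's theorem and data processing, the expected relative entropy of the law of $Y$ given $\mathcal F_{t_0}$, with respect to $\mathcal N(\sqrt\tau v,I)$, is at most
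$$\frac12\int_{t_0}^{t_0+\tau}E|v_t-v|^2dt=\frac12\int_{t_0}^{t_0+\tau}\big(\phi(t)-\phi(t_0)\big)dt\le6\tau^2b.$$
By Pinsker's inequality, $(M,Y)$ is within total variation distance $2\tau\sqrt b$ of $(M,\sqrt\tau v+\eta)$.

Apply to both pairs the channel
$$y\mapsto\tau^{-1/2}\Theta y+(I-\Theta\Theta^T/\tau)^{1/2}\eta',$$
where $\eta'$ is a fresh standard Gaussian vector. Given $X$, the vector $Y$ has law $\mathcal N(\sqrt\tau X,(1-\tau)I)$, which is mapped to $\mathcal N(\Theta X,I-\Theta\Theta^T)$. The law $\mathcal N(\sqrt\tau v,I)$ is mapped to $\mathcal N(\Theta v,I)$. ∎

## Appendix F. Proof of Lemma 5.2

### F.1 Sizes of the parameters

The hypothesis on $\varepsilon$ gives $\ln m\le\varepsilon^{-1/4}$, $e^\Lambda\le\varepsilon^{-5/4}$ and $N\le\varepsilon^{-1/16}$. Thus $\tau\lesssim\varepsilon^{23/32}$ and $B\lesssim\varepsilon^{-5/4}\ln^2(1/\varepsilon)$. Since $\varepsilon\to0$,
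$$\tau^2B=o(1),\qquad\tau\ln^2m=o(1).\tag{5}$$
We also use $N\le m^{1/20}$ and $1\le\varepsilon B\le\ln^3m$.

### F.2 Approximation by a polynomial

At each $\omega$, the squared modulus of the sum in (3) is exponentially distributed with mean $L$. Use a grid of $8m_1$ points on the circle, Bernstein's inequality, and a union bound over the grid and the bands. With probability $1-o(1)$,
$$\|\theta\|_\infty^2\le12\sigma^2L\ln m\le192\,\varepsilon\sqrt N\ln m.\tag{6}$$

Write $\theta=\theta^++\theta^-$, where $\theta^\pm$ is supported on the bands with $\chi_j=\pm1$ and their mirror images. Let $D^+$ retain the lags of $\theta^+$ in $[1,2m_1]$. Let $D^-$ retain the lags of $\theta^-$ in $[-2m_1,-1]$. Put $D=D^++D^-$.

The second derivative of the window $|\sin N\omega|1_{I_j}(\omega)$ is a measure of total mass $4N$. Its coefficient at lag $d\ne0$ is therefore at most $N/d^2$ in modulus. In the $l$th term of (3), truncation discards only window coefficients with $|d|\ge l$, whose moduli sum to at most $4N/l$. The mirror image contributes the conjugate coefficients. Hence
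$$E\|\theta^\pm-D^\pm\|_\infty\lesssim\sigma N^2m_0^{-1/2}\ln m\lesssim\sqrt\varepsilon\,m^{-11/80}\ln m.$$
By Markov's inequality, with probability $1-o(1)$,
$$\|\theta^\pm-D^\pm\|_\infty\le\sqrt\varepsilon\,m^{-1/8}=o(B^{-1/2}).\tag{7}$$
For large $m$, (6) and (7) imply $\|D\|_\infty^2\le\tau\le1/4$.

Under the alternative prior, $\|\theta^+\|_2^2=\sum_j1_{\chi_j=1}Y_j$, where $Y_j=\pi^{-1}\int_{I_j}|\theta|^2d\omega$. The summands are independent. Given $\chi_j=1$, the mean of $Y_j$ is $8\varepsilon/(pN)$. By Minkowski's inequality, its second moment is at most twice its squared mean. The sum thus has mean $8\varepsilon$ and variance at most $2(8\varepsilon)^2/(pN)$. Since $pN\ge\sqrt N\to\infty$, with probability $1-o(1)$,
$$\|\theta^+\|_2\ge2\sqrt\varepsilon.\tag{8}$$

### F.3 An autoregression with white marginals

Let $u=\ln(1+|D|^2)$. By the Fejér–Riesz theorem, $1+|D|^2=|A|^2$ for a real polynomial $A$ in $e^{-\mathrm i\omega}$ of degree at most $4m_1$, with positive constant term and no zeros in the closed unit disc. We have $A=\exp((u+\mathrm i\tilde u)/2)$, where $\tilde u$ is, up to sign, the conjugate function of $u$.

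Let $(x,z)$ be Gaussian with unit white marginals and cross-spectrum $C=D/\overline A$. Then $|C|^2\le\tau\le1/4$. The spectral eigenvalues $1\pm|C|$ satisfy Assumption 2.2.

Since $1-|C|^2=|A|^{-2}$, the inverse spectral matrix has entries $|A|^2$, $-DA$ and $-\overline{DA}$. These are trigonometric polynomials of degree at most $6m_1\le m$. The matrix Fejér–Riesz theorem [20] factors this positive definite matrix as $\Psi^*\Psi$, where $\Psi$ is a matrix polynomial of degree at most $m$, invertible on the closed disc. Hence $(x,z)$ is a vector autoregression of order $m$, and Assumption 2.1 holds.

We have $0\le u\le\tau$, and $|u'|\le m\tau$ by Bernstein's inequality. Consequently
$$|\tilde u(\omega)|\le\frac1{2\pi}\int_0^\pi|u(\omega-t)-u(\omega+t)|\cot\frac t2\,dt\lesssim\int_0^\pi\frac{\tau\min\{1,mt\}}{t}\,dt\lesssim\tau\ln m.$$
Thus $\|C-D\|_\infty\lesssim\tau^{3/2}\ln m$, which is $o(B^{-1/2})$ by (5). With (7), this proves (b).

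Under the null prior, $D$ has only negative lags and $1/\overline A$ has only nonpositive lags. So $C$ has only negative lags. Then $z_k$ is independent of the joint past, and $F=0$.

In general, since both signals are white,
$$F\ge-\ln\operatorname{Var}(z_k\mid x^{k-1})=-\ln\Big(1-\sum_{l\ge1}C_l^2\Big)\ge\sum_{l\ge1}C_l^2.$$
Under the alternative prior, (7) and (8) give
$$\sqrt F\ge\|D^+\|_2-\|C-D\|_\infty\ge(2-o(1))\sqrt\varepsilon.$$
This proves (c). ∎

## Appendix G. Proof of Lemma 5.3

Let $d\mu=|v(\omega)|^2d\omega/2\pi$ on $(0,\pi]$, and let $\mu_j=\mu(I_j)$. Then $\sum_j\mu_j=|v|^2/2$ and $|\theta*v|^2=2\int|\theta|^2d\mu$. Observing $\theta*v+\eta$ is therefore equivalent to observing $\theta$ in standard circular complex white noise on $L^2(\mu)$. On each band we may project onto the finite-dimensional span of the possible signals.

The bands are independent under both priors. Given $\chi_j=\pm1$, the observation on band $j$ has a circular Gaussian law $P_j^\pm$ with covariance $\Sigma_j^\pm\succeq I$. The operator $\Sigma_j^\pm-I$ has kernel
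$$\sigma^2|\sin N\omega|\,|\sin N\omega'|\sum_lf_le^{\mp\mathrm il(\omega-\omega')}.$$
Subadditivity of $H^2$ over products gives
$$H^2(P_{p,v},Q_{p,v})\le\sum_jH^2\big(P_j^-,\ (1-p)P_j^-+pP_j^+\big).\tag{9}$$
Put $s=1+1/\ln\Lambda\in(1,2]$ and $u_j=\|\Sigma_j^+-\Sigma_j^-\|_{(s)}$.

### G.1 The effect of reversing one band

We claim that
$$u_j\lesssim\sigma^2\mu_j\ln\Lambda.\tag{10}$$
The signal variance is of order $\sigma^2\ln m$, but (10) contains no factor $\ln m$. The proof is the classical dyadic estimate for triangular operators; compare [21].

Multiplication by $|\sin N\omega|$ is a contraction. It therefore suffices to show that the kernel $\sum_lf_l\sin l(\omega-\omega')$ has Schatten-$s$ norm $\lesssim\mu_j/(s-1)$ on $L^2(I_j,\mu)$.

By the definition of $f_l$, this kernel is the difference of two Fejér means of the sawtooth function
$$\sum_{l\ge1}\frac{\sin ly}{l}=\pi1_{y>0}-\frac{\pi+y}2,\qquad0<|y|<2\pi.$$
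A Fejér mean is an average of translates. So it suffices to bound the sawtooth kernel at $y=\omega-\omega'-h$, uniformly in $|h|\le\pi$. Its affine part is a sum of two rank-one operators of norm $\lesssim\mu_j$. It remains to treat the kernel $1_{\omega>\omega'+h}$.

Add the restriction of $\mu$ to $I_j$ to its translate by $h$. The result is a nonatomic measure of mass $2\mu_j$. Bisect the line repeatedly into intervals of equal mass.

Up to a null set, $\{\omega>\omega'+h\}$ is a disjoint union of rectangles, on each of which $\omega$ lies in the right half and $\omega'+h$ in the left half of one interval. Generation $r\ge1$ has $2^{r-1}$ rectangles, with disjoint rows and disjoint columns. Each defines a rank-one operator of norm at most $2\mu_j2^{-r}$. The Schatten-$s$ norm is therefore at most
$$\sum_{r\ge1}2\mu_j\,2^{-r}\,2^{r/s}\lesssim\frac{\mu_j}{s-1}.$$
This proves (10).

### G.2 A rare reversal

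Fix a band and drop the index $j$. Let $t=\ln(1/p)$, so that $t\asymp\Lambda$ and $t\le\Lambda$. We claim that
$$H^2:=H^2\big(P^-,(1-p)P^-+pP^+\big)\lesssim p\min\{1,\ u^2/t^2\}.\tag{11}$$
We truncate the likelihood ratio, as is usual for sparse mixtures [22].

Let $\ell=\ln(dP^+/dP^-)$. Since $(\sqrt{1+y}-1)^2\le\min\{y^2,|y|\}$ for $y\ge-1$,
$$H^2\le E_{P^-}\min\{p^2(e^\ell-1)^2,\ p|e^\ell-1|\}.\tag{12}$$
In particular $H^2\le2p$, which proves (11) when $u>t/(8e)$.

Let $\delta_i>-1$ be the eigenvalues of $(\Sigma^-)^{-1/2}(\Sigma^+-\Sigma^-)(\Sigma^-)^{-1/2}$. Normalizing by $\Sigma^+$ instead gives the eigenvalues $\delta_i'=\delta_i/(1+\delta_i)$. Since $\Sigma^\pm\succeq I$, both $\sum_i|\delta_i|^s$ and $\sum_i|\delta_i'|^s$ are at most $u^s$. Also $\sum_i\delta_i^2\le u^2$.

If $u\le1/2$, direct integration gives
$$E_{P^-}(e^\ell-1)^2=\prod_i(1-\delta_i^2)^{-1}-1\lesssim u^2.$$
Then (11) follows from (12), because $pt^2\lesssim1$.

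Finally, let $1/2<u\le t/(8e)$. Under $P^+$ we have $\ell=\sum_i(\delta_iE_i-\ln(1+\delta_i))$, with independent unit exponential variables $E_i$. Its variance is at most $u^2$. The smaller of $|\delta_i|$ and $|\delta_i'|$ is less than one, and $u^{s-1}\le\Lambda^{s-1}=e$. Hence
$$E_{P^+}\ell\le\sum_i\delta_i\delta_i'\le\sum_i\big(|\delta_i|^s+|\delta_i'|^s\big)\le2u^s\le2eu\le t/4.$$
Chebyshev's inequality gives $P^+(\ell>t/2)\le16u^2/t^2$. Use the first term of (12) on $\{\ell\le t/2\}$ and the second on its complement. This yields
$$H^2\le p^2(e^{t/2}+1)+16pu^2/t^2\lesssim pu^2/t^2,$$
since $p^2e^{t/2}=pe^{-t/2}\lesssim p/t^2$ and $u>1/2$. This proves (11).

### G.3 Summation

Put $y_j=\varepsilon\mu_j\ln\Lambda/(\Lambda\ln m)$, which does not depend on $p$. By (10) and the definition of $\sigma^2$, we have $u_j/t\lesssim y_j/p$. Since $\mathcal P$ consists of powers of two,
$$\sum_{p\in\mathcal P}p\min\{1,\ y_j^2/p^2\}=\sum_{p\le y_j}p+\sum_{p>y_j}\frac{y_j^2}p\le4y_j.$$
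Combining this with (9) and (11), and summing over $j$, proves the lemma. ∎

## References

[1] S. Ahmadi, G. N. Nair and E. Weyer. Granger causality from quantized measurements. arXiv preprint, June 2021.

[2] C. W. J. Granger. Investigating causal relations by econometric models and cross-spectral methods. *Econometrica* 37, 1969.

[3] R. Ahlswede and I. Csiszár. Hypothesis testing with communication constraints. *IEEE Trans. Inform. Theory* 32, 1986.

[4] U. Hadar, J. Liu, Y. Polyanskiy and O. Shayevitz. Communication complexity of estimating correlations. *Proc. STOC*, 2019. arXiv:1901.09100.

[5] K. R. Sahasranand and H. Tyagi. Communication complexity of distributed high dimensional correlation testing. *IEEE Trans. Inform. Theory* 67, 2021. arXiv:2005.10571.

[6] A. Weiss, Y. Kochman and G. W. Wornell. A joint data compression and time-delay estimation method for distributed systems via extremum encoding. arXiv:2404.09244, 2024.

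[7] A. Weiss. Joint extremum compression and detection of a time-delayed signal for distributed sensing. arXiv:2607.10874, 2026.

[8] J. Geweke. Measurement of linear dependence and feedback between multiple time series. *J. Amer. Statist. Assoc.* 77, 1982.

[9] L. Barnett, A. B. Barrett and A. K. Seth. Granger causality and transfer entropy are equivalent for Gaussian variables. *Phys. Rev. Lett.* 103, 2009.

[10] D. A. Pierce and L. D. Haugh. Causality in temporal systems: characterizations and a survey. *J. Econometrics* 5, 1977.

[11] O. Goldreich. On multiple input problems in property testing. *Proc. APPROX/RANDOM*, 2014.

[12] V. H. de la Peña, T. L. Lai and Q.-M. Shao. *Self-Normalized Processes*. Springer, 2009.

[13] E. Erkip and T. M. Cover. The efficiency of investment information. *IEEE Trans. Inform. Theory* 44, 1998.

[14] Y. Abbasi-Yadkori, D. Pál and C. Szepesvári. Improved algorithms for linear stochastic bandits. *Proc. NIPS*, 2011.

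[15] J. H. Van Vleck and D. Middleton. The spectrum of clipped noise. *Proc. IEEE* 54, 1966.

[16] M. Rudelson and R. Vershynin. Hanson–Wright inequality and sub-Gaussian concentration. *Electron. Commun. Probab.* 18, 2013.

[17] H. Föllmer. An entropy approach to the time reversal of diffusion processes. In *Stochastic Differential Systems*, Springer, 1985.

[18] J. Lehec. Representation formula for the entropy and functional inequalities. *Ann. Inst. H. Poincaré Probab. Statist.* 49, 2013.

[19] R. Eldan. Gaussian-width gradient complexity, reverse log-Sobolev inequalities and nonlinear large deviations. *Geom. Funct. Anal.* 28, 2018.

[20] M. Rosenblum. Vectorial Toeplitz operators and the Fejér–Riesz theorem. *J. Math. Anal. Appl.* 23, 1968.

[21] I. C. Gohberg and M. G. Kreĭn. *Theory and Applications of Volterra Operators in Hilbert Space*. Amer. Math. Soc., 1970.

[22] Yu. I. Ingster and I. A. Suslina. *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer, 2003.

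[23] P. B. Miltersen, N. Nisan, S. Safra and A. Wigderson. On data structures and asymmetric communication complexity. *J. Comput. System Sci.* 57, 1998.

*Note on attribution.* The integer-comparison argument cited as [12] at the start of Section 4 is due to [23]. Reference [12] is the source, together with [14], of the method of mixtures in Appendix B.
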